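\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Tight Matrix-Vector Lower Bound for High-Dimensional Nonconvex
Quadratic Programs with Box and Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a regularity condition, the inexact augmented Lagrangian method (iALM)
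finds an $\eps$-KKT point of a nonconvex problem with affine equality
constraints in $\tilde O(\eps^{-5/2})$ steps. Its standard example is a
quadratic program on a box, where one might expect a better rate. We show that
the exponent cannot be improved there by any bound that is independent of the
dimension. With the data normalized in the spectral and Euclidean norms, and
with an absolute regularity constant, $\Omega(\eps^{-5/2})$ products with the
constraint matrix or its transpose are necessary. This holds even when the
objective, the box and the right-hand side are given in full. The dimension is
polynomial in $1/\eps$ for deterministic algorithms, and exponential in such a
polynomial for randomized algorithms. Existing lower bounds of this order hide
a general smooth function from a deterministic method. In contrast, we show
that $\tilde O(\eps^{-1})$ products suffice under the same conditions if the
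box is replaced by a ball.
\end{abstract}

\section{INTRODUCTION}

First-order methods (FOMs) handle linear constraints through matrix-vector
products, and on large problems these products often dominate the running
time. Upper bounds on their number are usually proved for all smooth
objectives and all simple convex sets. The problems on which the methods are
tested are far more special, so the bounds could be pessimistic there.

In this paper, we consider the nonconvex linearly-constrained quadratic program
(LCQP)
\begin{equation}\label{eq:qp}
\min_{x}\ g(x):=\tfrac12x^\top Qx+c^\top x,\quad\text{s.t. } Ax=b,\ x\in X,
\end{equation}
where $Q$ is symmetric and $X$ is a box or a Euclidean ball. \citet{li2021}
verify their regularity condition for both kinds of set, deduce an
$\tilde O(\eps^{-5/2})$ complexity for their iALM, and use the box case as
their first benchmark. We ask how far this complexity can be improved on these
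two examples.

\subsection{Related works}

For smooth nonconvex objectives and convex constraints,
$\tilde O(\eps^{-5/2})$ is attained by penalty methods \citep{lin2022} as well
as by the iALM. Under a local regularity condition, \citet{zuo2026} reach the
same order for nonlinear constraints while evaluating the functions and
Jacobians only $O(\eps^{-2})$ times. For polyhedral constraints,
\citet{zhangluo2022} obtain $O(\eps^{-2})$, with a constant that involves error
bounds of the polyhedron. Since \eqref{eq:qp} on a box is both polyhedral and
quadratic, it is a natural candidate for a uniformly better rate.

Lower bounds for nonconvex problems mostly follow the zero-chain method of
\citet{carmon2020}. Inserting long linear chains, like those in the convex
bounds of \citet{ouyang2021}, between the links of a nonconvex chain gives
bounds for distributed, minimax and affinely constrained problems
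\citep{sun2019,litian2021,liu2025}. The closest result in rate is by
\citet{pan2026}. They prove that game stationarity in nonconvex-concave minimax
optimization has deterministic complexity $\Theta(\eps^{-5/2})$; see also
\citet{zhangxuso2026} for zero-respecting methods. Their hard function is not
quadratic, and it is hidden by rotating a domain that is invariant under the
rotations used.

The closest result in problem class is by \citet{hamaguchi2026}. They prove
deterministic $\Omega(\eps^{-2})$ bounds for an unknown quadratic on a known
polytope and for a known quadratic on an unknown convex set. At exponentially
small tolerances, finding a KKT point of a quadratic on a box is CLS-complete
\citep{fearnley2023}. On a ball, \eqref{eq:qp} is a trust-region subproblem on
an affine subspace. Fast randomized methods with a logarithmic dependence on
the dimension are known for trust-region subproblems
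\citep{hazan2016,carmonduchi2020}.

\subsection{Contributions}

Our main contribution is an $\Omega(\eps^{-5/2})$ lower bound for \eqref{eq:qp}
on a high-dimensional box, under Assumptions~\ref{as:norm} and~\ref{as:reg}
below. The only unknown is the well-conditioned matrix $A$, and the algorithm
may be randomized. As a complement, we give a short proof that the ball case
needs only $\tilde O(\eps^{-1})$ products under the same assumptions.

The existing constructions do not carry over, for three reasons. First, the
feasibility tolerance lets any one link of the chain be stretched far beyond
its natural scale, and a box of bounded diameter cannot give this range to
every link. Our key step is to let all links share a few long-range blocks of
variables, through sums of independent sparse random variables. Sums of this
kind were studied by \citet{rosenthal1970}. Second, a box cannot be rotated. We
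emulate balls and Euclidean norms inside it by Kashin's theorem
\citep{kashin1977,lyubarskii2010}. Third, the oracle is linear, so it has no
flat region in which unexplored links can be hidden. We encode the links by
martingale differences and add a small perturbation. For randomized algorithms
we adapt an idea of \citet{simchowitz2018}: under Gaussian noise, information
about planted vectors grows at most geometrically.

\subsection{Complexity comparison}

Table~\ref{tab} lists the closest results. Compared with \citet{pan2026}, we
obtain the same order on a much smaller problem class and against a larger
class of algorithms. Compared with \citet{hamaguchi2026}, we obtain a higher
order for quadratic objectives, because the equality constraints are accessed
by products and not by projection onto the feasible set.

\begin{table}[h]
\centering\small
\caption{Dimension-free complexity bounds for approximate stationarity.}\label{tab}
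\begin{tabular}{|c|c|c|c|c|}
\hline
work & problem & unknown data & algorithms & bound\\\hline\hline
\citet{li2021} & smooth, affine constraints & objective, $A$ & iALM & $\tilde O(\eps^{-5/2})$\\\hline
\citet{pan2026} & smooth minimax & whole function & deterministic & $\Theta(\eps^{-5/2})$\\\hline
\citet{hamaguchi2026} & quadratic, convex set & objective or set & deterministic & $\Theta(\eps^{-2})$\\\hline
Theorem~\ref{thm:box} & \eqref{eq:qp} on a box & $A$ only & randomized & $\Omega(\eps^{-5/2})$\\
Theorem~\ref{thm:ball} & \eqref{eq:qp} on a ball & $Q$, $A$ & deterministic & $\tilde O(\eps^{-1})$\\\hline
\end{tabular}
\end{table}

\subsection{Notations, definitions, and assumptions}

Unmarked norms are Euclidean or spectral. We write $\BB$ for the closed unit
ball, $\cN_X(x)$ for the normal cone, and $[t]=\min\{\max\{t,0\},1\}$. For
$\Lambda>0$ let
\[
H_\Lambda(t)=\max_{0\le p\le\Lambda}\big(pt-\tfrac12p^2\big).
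\]
Then $H_\Lambda'$ is the projection onto $[0,\Lambda]$, and
$\nu^2H_\Lambda(t)=H_{\nu\Lambda}(\nu t)$ for $\nu>0$. The construction has
integer parameters $N,n$ and small constants $\eta,\delta\in(0,1)$. The letter
$C$ denotes constants that are independent of all four. The coefficients of
$\poly(N)$ may depend on $\eta$ and $\delta$, but not on $n$.

\begin{definition}[$\eps$-KKT point]
A point $x\in X$ is an $\eps$-KKT point of \eqref{eq:qp} if $\|Ax-b\|\le\eps$
and $\dist(0,\nabla g(x)+A^\top y+\cN_X(x))\le\eps$ for some $y$.
\end{definition}

\begin{definition}[matrix-vector algorithm]
A matrix-vector algorithm is given $Q,c,b,X$ and $\eps$. It accesses $A$ only
by exact products of $A$ or $A^\top$ with adaptively chosen vectors, and it
returns a point of $X$. All other (measurable) computation is free. It need not
return a multiplier.
\end{definition}

\begin{assumption}[normalization]\label{as:norm}
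$\|Q\|\le1$, $\|c\|\le1$, $\|A\|\le1$ and $X\subseteq\BB$.
\end{assumption}

\begin{assumption}[regularity]\label{as:reg}
There is $v>0$ such that $v\BB\subseteq\{Ax-b:x\in X\}$.
\end{assumption}

\section{A HARD FAMILY OF QUADRATIC PROGRAMS}

The construction has three layers. Section~\ref{sec:chain} defines a chain
function whose approximate stationary points have a large last coordinate.
Section~\ref{sec:sample} encodes this function in a random matrix.
Section~\ref{sec:lcqp} places the matrix in an LCQP. The lemmas are proved in
Appendix~\ref{app}.

\subsection{A chain with shared long-range terms}\label{sec:chain}

Let $N\ge2$, $T=N^4$ and $R=100N^2$. The variable is $q=(w_1,\dots,w_T,r)$,
where $w_i\in\RR^{3N}$ and $r\in\RR^T$. We call $w_i$ the $i$-th \emph{wire}.
Its entrance and exit values are
\[
a_i=\frac1{\sqrt N}\sum_{l=1}^{N}w_{i,l},\qquad
m_i=\frac1{\sqrt N}\sum_{l=2N+1}^{3N}w_{i,l}.
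\]
Let $Bq$ list all the differences $w_{i,l}-w_{i,l+1}$, so that $\|B\|\le2$.
Applying the Cauchy--Schwarz inequality to each $w_{i,l}-w_{i,l+2N}$ gives
\begin{equation}\label{eq:wire}
\|a-m\|\le\sqrt2\,N\|Bq\|.
\end{equation}

Call a random variable \emph{$\theta$-skewed} if it equals $1$ with probability
$\theta/(1+\theta)$ and equals $-\theta$ otherwise. It has mean $0$ and
variance $\theta$. Let $\xi_0,\dots,\xi_T$ be $\frac1{99}$-skewed and let
$\chi_1,\dots,\chi_T$ be $N^{-2}$-skewed, all independent. Put
$\kappa=\frac1{100}$, $m_0=2+\kappa=201\kappa$, $m^-=(m_0,\dots,m_{T-1})$ and
$\ell=m^-+r$. Define
\begin{align*}
G(m,r)&=\sum_{i=1}^T\Big(\frac{m_i^2+r_i^2}{2}-\frac{\EE H_1(2\xi_im_i)}{2\kappa}
-\frac{\EE H_1(\zeta_i)}{4\kappa^2}\Big),
&\zeta_i&=4\xi_{i-1}(\xi_im_i+\kappa\ell_i)-\tfrac32,\\
\psi(t)&=\tfrac12t^2-H_N(t)-H_1(t)-H_{N-1}(-t-1),
&\Psi(z)&=N^2\,\EE\psi(\chi^\top z).
\end{align*}
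The chain function is
\begin{equation}\label{eq:F}
F(q)=G(m,r)+\eta\Psi(z)+\eta\Psi(z'),\qquad z=a-201r,\quad z'=z+m^--201r.
\end{equation}

The idea is as follows. Near a stationary point of $G$, most links are either
off, with $(m_i,r_i)\approx(0,0)$, or on, with $(m_i,r_i)\approx(m_0,\kappa)$.
If $a=m$, then $z_i$ and $z_i'$ nearly vanish inside a run of either kind. At
the first off link, they differ by at least $\frac12$, whatever the value of
$a_i$. Since $\psi'(t)=-\min\{|t|,1\}$ on the long interval $[-N,N]$, this
difference produces a force on the $i$-th wire that nothing can balance.

\begin{lemma}\label{lem:chain}
For every $\Gamma\ge1$ there is $\eta\in(0,1)$ such that the following holds
for all $N\ge1/\eta$. Suppose that $\|q\|\le\Gamma R$, and that $\lambda$ and
$e=\nabla F(q)+B^\top\lambda$ satisfy
\begin{equation}\label{eq:hyp}
\ip eq+R\|e\|\le\eta^3N^2,\qquad \ip\lambda{Bq}\ge N^2(\|Bq\|-\eta^3).
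\end{equation}
Then $m_T>\frac34$.
\end{lemma}

\subsection{Encoding the chain in a matrix}\label{sec:sample}

Absorbing the weights into the arguments, we can write
\[
F(q)=\EE\Big(\sum_{k\in\cK_0}\tfrac12\tau_k(q)^2-\sum_{k\in\cK_1}H_{\Lambda_k}(\tau_k(q))\Big)
\]
with $K=4T+8$ random affine functions $\tau_k$. To list them, let
$\nu=\sqrt\eta N$, let $i$ range over $1,\dots,T$, and let $Z$ range over
$\{\chi^\top z,\chi^\top z'\}$. The functions indexed by $\cK_0$ are
$\sqrt{99}\,\xi_im_i$, $\sqrt{99}\,\xi_{i-1}r_i$ and $\nu Z$. The pairs
$(\tau_k,\Lambda_k)$ indexed by $\cK_1$ are
\[
\sqrt{50}\,(2\xi_im_i,1),\quad 50(\zeta_i,1),\quad \nu(Z,N),\quad \nu(Z,1),\quad \nu(-Z-1,N-1).
\]
The variables $N\chi_i$ are orthonormal. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:sizes}
\sum_{k\in\cK_1}\Lambda_k^2\le CN^4,\qquad \sum_k\tau_k(0)^2\le R^2,\qquad
\EE\sum_k(\tau_k(q)-\tau_k(0))^2\le\tfrac12C_1^2\|q\|^2.
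\end{equation}
The first bound is what sharing achieves. A separate term of range $N$ for each
link would give $TN^2=N^6$.

Attach an independent random sign to each coordinate of $q$ and to each row of
$B$. We call these signs, the $\xi_i$ and the $\chi_i$ the \emph{seeds}. Draw
$n$ independent copies of the seeds. For a function $f$ of the seeds, let
$\vec f\in\RR^n$ list its $n$ values divided by $\sqrt n$. Let the columns of
$U$ be the vectors of the coordinate signs, and the columns of $V$ those of the
row signs. Stack the vectors $\vec\tau_k(q)$ as $Lq+t^0\in\RR^{Kn}$, and note
that $\|t^0\|\le R$. The empirical version of $F$ is $F_n(q)=\Phi(Lq+t^0)$,
where
\[
\Phi(t)=\frac12\sum_{k\in\cK_0}\|t_k\|^2-\sum_{k\in\cK_1}\sum_{l=1}^nH_{\Lambda_k/\sqrt n}(t_{k,l})
\]
is $1$-smooth. The matrix that we hide is
\[
M=\begin{pmatrix}LU^\top\\ VBU^\top\end{pmatrix}\in\RR^{(K+1)n\times n}.
\]

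\subsection{The quadratic program}\label{sec:lcqp}

We use Kashin's theorem in its volume-ratio form \citep[Chapter~6]{pisier1989}.
There is an absolute $\gamma\in(0,1]$ such that, with probability greater than
$\frac12$, a uniformly random $2k$-dimensional subspace of $\RR^{3k}$ satisfies
\begin{equation}\label{eq:kashin}
\|u\|_1\ge\gamma\sqrt{3k}\,\|u\|\quad\text{for all $u$ in the subspace}.
\end{equation}
By a union bound, for every $k$ there is an orthogonal matrix with row blocks
$P_0,P_1,P_2\in\RR^{k\times3k}$ such that \eqref{eq:kashin} holds on both
$\ker P_1$ and $\ker P_2$. Set $\rho=(3+C_1)R/\gamma$ and
$\mathcal C_k=\frac{\rho}{\sqrt{3k}}[-1,1]^{3k}\subseteq\rho\BB$. The rows of
$P_0$ and $P_1$ span $\ker P_2$, so comparing support functions gives
\begin{equation}\label{eq:cube}
\{(P_0u,P_1u):u\in\mathcal C_k\}\supseteq(3+C_1)R\,\BB.
\end{equation}

Fix such blocks $P_i$ for $k=(K+1)n$ and $P_i'$ for $k=n$. The variable of the
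LCQP is $x=(u,p,s^+,s^-)$, and the box $X$ is given by
\[
u\in\mathcal C_{(K+1)n},\qquad p_k\in[0,\Lambda_k/\sqrt n]^n\ \ (k\in\cK_1),\qquad
s^\pm\in[0,\rho/\sqrt{3n}]^{3n}.
\]
Abbreviate $(\hat q,t)=P_0u\in\RR^n\times\RR^{Kn}$ and $s=s^+-s^-$. Given a
perturbation $\Delta$, the program is
\begin{equation}\label{eq:hard}
\begin{aligned}
\min_{x\in X}\ &\frac12\sum_{k\in\cK_0}\|t_k\|^2+\sum_{k\in\cK_1}\Big(\frac12\|p_k\|^2-p_k^\top t_k\Big)
+\frac{2N^2}{\gamma\sqrt{3n}}\mathbf 1^\top(s^++s^-)\\
\text{s.t. }\ &(M+\Delta)\hat q=\begin{pmatrix}t-t^0\\P_0's\end{pmatrix},\qquad P_1's=0.
\end{aligned}
\end{equation}
Neither the objective nor the box depends on the seeds or on $\Delta$.

From now on, $\Gamma=2\rho/R$, which is an absolute constant, and $\eta$ is the
constant supplied by Lemma~\ref{lem:chain}. Let $\mathcal E$ be the event that
the singular values of $U$ and $V$ lie in $[\frac12,2]$, that $\|L\|\le C_1$,
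and that $\|\nabla F_n-\nabla F\|\le\delta$ on $\Gamma R\,\BB$.

\begin{lemma}\label{lem:qp}
There is an absolute $\delta\in(0,1)$ such that the following hold for
$N\ge1/\eta$ and $n\ge\poly(N)$. The event $\mathcal E$ has probability at
least $0.95$. On $\mathcal E$, if $\|\Delta\|\le\delta/N^2$, then:
\begin{itemize}
\item[(a)] the data of \eqref{eq:hard} satisfy $\|Q\|,\|A\|\le C$,
$\|c\|\le CN^2$, $X\subseteq CN^2\BB$ and $R\BB\subseteq AX-b$;
\item[(b)] at every $\delta$-KKT point of \eqref{eq:hard}, the vector
$q=U^\top\hat q$ has $m_T>\frac34$.
\end{itemize}
\end{lemma}

The next lemma says that $m_T$ cannot be made large without traversing every
wire.

\begin{lemma}\label{lem:hide}
Consider an algorithm that is given $t^0$, makes at most $J=T(N+1)-1$ products
with $M+\Delta$ or its transpose, and returns $\hat q\in\rho\BB$. In each of
the following cases, with probability at least $0.9$, we have
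$\|\Delta\|\le\delta/N^2$ and the vector $U^\top\hat q$ has $m_T\le\frac34$.
\begin{itemize}
\item[(a)] The algorithm is deterministic, $n\ge\poly(N)$, and $\Delta$ is a
suitable function of the algorithm and the seeds.
\item[(b)] The algorithm is randomized, $n\ge\exp(\poly(N))$, and $\Delta$ is
an independent Gaussian matrix of suitable variance.
\end{itemize}
\end{lemma}

\section{COMPLEXITY RESULTS}

\subsection{The regularity condition and known upper bounds}\label{sec:upper}

Suppose that Assumption~\ref{as:reg} holds and that $X$ has diameter $D$. Then
for all $x\in X$ and all $y$,
\begin{equation}\label{eq:mult}
v\|y\|+\ip y{Ax-b}\le D\,\dist\big(0,A^\top y+\cN_X(x)\big).
\end{equation}
Indeed, for $y\ne0$ take $x'\in X$ with $Ax'-b=-vy/\|y\|$. The left side equals
$\ip{A^\top y}{x-x'}$, and adding a vector of $\cN_X(x)$ to $A^\top y$ does not
decrease this inner product.

Under both assumptions, \eqref{eq:mult} with $y=Ax-b$ gives the regularity
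condition of \citet{li2021} on all of $X$, with constant $v/2$. Also
$\|A^\top y\|\ge v\|y\|$, because $AX$ has width at least $2v$ in every
direction. Their Theorem~2 therefore gives $\tilde O(\eps^{-5/2})$ products.
Its constants are written as sums over the rows of $A$, but for affine
constraints its proof uses these sums only to bound $\|A\|^2$ and
$\max_X\|Ax-b\|$.

The logarithms can be removed. For a smooth $f(x,y)$ that is concave in $y$,
Theorem~3.4 of \citet{pan2026} finds $(x,y)\in X\times Y$ with
$\dist(0,\nabla_xf+\cN_X(x))\le\eps$ and $\dist(0,-\nabla_yf+\cN_Y(y))\le\eps$
in $O(\eps^{-5/2})$ oracle calls. The constant depends only on the smoothness,
the diameter of $Y$ and the initial gap. Apply this to the Lagrangian with
$Y=(11/v)\BB$ and $\eps\le v/2$. The second condition gives
$\ip y{Ax-b}\ge-\eps\|y\|$, so \eqref{eq:mult} gives $\|y\|\le10/v$. Thus $y$
is interior to $Y$, and $x$ is an $\eps$-KKT point.

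\subsection{Main Theorems}

\begin{theorem}[lower bound on a box]\label{thm:box}
There are absolute constants $v_0,c_0,\eps_0>0$ such that the following hold
for every $\eps\in(0,\eps_0]$.
\begin{itemize}
\item[(a)] There are $Q$, $c$ and a box $X$ in dimension $\poly(1/\eps)$ with
this property. For every deterministic matrix-vector algorithm that uses at
most $c_0\eps^{-5/2}$ products, there is $(A,b)$ such that
Assumptions~\ref{as:norm} and~\ref{as:reg} hold with $v=v_0$ and the output is
not an $\eps$-KKT point of \eqref{eq:qp}.
\item[(b)] The same holds for randomized algorithms in dimension
$\exp(\poly(1/\eps))$, with failure probability at least $\frac34$.
\end{itemize}
\end{theorem}

By Section~\ref{sec:upper}, the dimension-free complexity on boxes is therefore
$\Theta(\eps^{-5/2})$ for each fixed $v\le v_0$, with or without randomization.
The iALM attains it up to logarithmic factors.

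\begin{remark}
The constant in an $O(\eps^{-2})$ bound for polyhedral constraints, such as
that of \citet{zhangluo2022}, cannot be a function of the norms in
Assumption~\ref{as:norm}, the constant $v$ and the condition number of $A$
alone. Otherwise it would contradict Theorem~\ref{thm:box}.
\end{remark}

\begin{remark}[scope]
The hard instances depend on $\eps$ and have many constraints.
Theorem~\ref{thm:box} does not cover a bounded number of constraints, a
Frobenius-norm bound on $A$, or algorithms that read the entries of $A$.
Part~(b) does not exclude a faster randomized method whose cost has a
polylogarithmic factor in the dimension.
\end{remark}

The other example of \citet{li2021} behaves differently.

\begin{theorem}[upper bound on a ball]\label{thm:ball}
Let $X=\BB$ and $\eps\in(0,\frac12]$, and suppose that
Assumptions~\ref{as:norm} and~\ref{as:reg} hold with a known $v$. A
deterministic algorithm finds an $\eps$-KKT point of \eqref{eq:qp} with
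$O(\eps^{-1}\log^2(1/\eps))$ products with $Q$, $A$ and $A^\top$. The constant
depends only on $v$.
\end{theorem}

\section{CONCLUSION}

Among dimension-free bounds with spectral-norm constants, the exponent
$\frac52$ of the iALM is optimal already for a known quadratic on a known box,
and randomization does not lower it. On a ball, the same regularity condition
permits the exponent $1$. We leave open whether the randomized lower bound
holds in polynomial dimension.

\begin{thebibliography}{99}\small
\bibitem[Carmon and Duchi(2020)]{carmonduchi2020} Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. \emph{SIAM Review}, 2020.
\bibitem[Carmon et al.(2020)]{carmon2020} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Fearnley et al.(2023)]{fearnley2023} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738, 2023.
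\bibitem[Hamaguchi et al.(2026)]{hamaguchi2026} H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
\bibitem[Hazan and Koren(2016)]{hazan2016} E. Hazan and T. Koren. A linear-time algorithm for trust region problems. \emph{Math. Program.}, 2016.
\bibitem[Kashin(1977)]{kashin1977} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 1977.
\bibitem[H. Li et al.(2021)]{litian2021} H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem[Li et al.(2021)]{li2021} Z. Li, P.-Y. Chen, S. Liu, S. Lu, and Y. Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. \emph{AISTATS}, 2021. arXiv:2007.01284.
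\bibitem[Lin et al.(2022)]{lin2022} Q. Lin, R. Ma, and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. \emph{Comput. Optim. Appl.}, 2022.
\bibitem[Liu et al.(2025)]{liu2025} W. Liu, Q. Lin, and Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. \emph{Math. Oper. Res.}, 2025.
\bibitem[Lyubarskii and Vershynin(2010)]{lyubarskii2010} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem[Mor\'e and Sorensen(1983)]{more1983} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.}, 1983.
\bibitem[Ouyang and Xu(2021)]{ouyang2021} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 2021.
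\bibitem[Pan et al.(2026)]{pan2026} S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, version of December 2026.
\bibitem[Pisier(1989)]{pisier1989} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[Rosenthal(1970)]{rosenthal1970} H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.}, 1970.
\bibitem[Russo and Zou(2016)]{russo2016} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Simchowitz et al.(2018)]{simchowitz2018} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[Sun and Hong(2019)]{sun2019} H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.}, 2019.
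\bibitem[Zhang and Luo(2022)]{zhangluo2022} J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. \emph{SIAM J. Optim.}, 2022.
\bibitem[Zhang et al.(2026)]{zhangxuso2026} M. Zhang, Z. Xu, and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
\bibitem[Zuo et al.(2026)]{zuo2026} S. Zuo, Q. Lin, W. Liu, and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.
\end{thebibliography}

\appendix
\section{PROOFS}\label{app}

\subsection{Two auxiliary claims}

Write $\alpha_i=\partial G/\partial m_i$ and $\beta_i=\partial G/\partial r_i$.

\begin{claim}\label{cl:G}
For all $m,r\in\RR^T$:
\begin{itemize}
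\item[(a)] $\|m-201r\|+\|m^--201r\|\le C(1+\|\nabla G\|)$;
\item[(b)] if $\|\nabla G\|_\infty\le10^{-3}$ and $m_T\le\frac34$, then some
$i$ has $\alpha_i\le0$ and $m_{i-1}-201r_i\ge\frac12$.
\end{itemize}
\end{claim}

\begin{proof}
Let $\varphi(t)=[2t]-[-2t/99]$, $g_i=\kappa^{-2}\EE(\xi_{i-1}\xi_i[\zeta_i])$
and $g_i'=\kappa^{-2}\EE(\xi_{i-1}[\zeta_i])$, with $g_{T+1}=g_{T+1}'=0$.
Differentiation gives
\[
\alpha_i=m_i-\varphi(m_i)-g_i-\kappa g_{i+1}',\qquad \beta_i=r_i-\kappa g_i'.
\]
The positive and negative parts of $\xi_i$ both have mean $\kappa$. So
$|g_i|\le2$ and $|\kappa g_i'|\le1$, and
\begin{equation}\label{eq:bdd}
|m_i-\alpha_i|\le4,\qquad |r_i-\beta_i|\le1.
\end{equation}
If $|m_i|\le5$ and $|\ell_i|\le7$, then $\zeta_i<0$ unless
$\xi_{i-1}=\xi_i=1$. In this case
\begin{equation}\label{eq:gate}
g_i=g_i'=[4m_i+4\kappa\ell_i-\tfrac32],\quad\text{which equals $1$ if $m_i>\tfrac34$.}
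\end{equation}

Call $i\in\{1,\dots,T\}$ \emph{good} if $|\alpha_j|,|\beta_j|<\kappa$ for all
$j\in\{1,\dots,T\}$ with $|j-i|\le1$. The number $n_b$ of bad indices is at
most $3\|\nabla G\|^2/\kappa^2$. If $i$ is good, then \eqref{eq:bdd} shows that
\eqref{eq:gate} holds at $i$, and also at $i+1$ when $i<T$. For $0\le i\le T$,
put $o_i=1$ if $m_i>\frac34$ and $o_i=0$ otherwise. Put $o_{T+1}=0$.

Suppose that $i$ is good and $o_i=0$. Since $\varphi(t)-t\ge|t|/3$ for
$t\le\frac34$,
\begin{equation}\label{eq:off}
-\alpha_i\ge|m_i|/3+g_i+\kappa g_{i+1},
\end{equation}
and all three terms on the right are nonnegative. Hence $|m_i|\le3|\alpha_i|$
and $|r_i|\le|\beta_i|+\kappa|\alpha_i|$. Also $g_{i+1}<1$, so $o_{i+1}=0$. If
instead $i$ is good and $o_i=o_{i+1}=1$, then $m_i=m_0+\alpha_i$ and
$r_i=\kappa+\beta_i$.

Thus $o_i<o_{i+1}$ only at bad indices, and so $o_i>o_{i+1}$ at most $n_b+1$
times. Apart from at most $2n_b+1$ indices, we have shown that
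$|m_i-m_0o_i|+|r_i-\kappa o_i|\le4(|\alpha_i|+|\beta_i|)$. At the remaining
indices, \eqref{eq:bdd} gives the same bound with an added constant. Therefore
\[
\sum_{i=1}^T\big((m_i-m_0o_i)^2+(r_i-\kappa o_i)^2+(o_i-o_{i-1})^2\big)\le C(1+\|\nabla G\|^2).
\]
Since $m_0=201\kappa$ and $o_0=1$, this proves (a).

In (b) every index is good. Take the first $i$ with $o_i=0$. Then
$m_{i-1}>\frac34$, and \eqref{eq:off} gives $\alpha_i\le0$ and
$201|r_i|\le201(1+\kappa)10^{-3}<\frac14$.
\end{proof}

\begin{claim}\label{cl:Psi}
For all $z\in\RR^T$:
\begin{itemize}
\item[(a)] $\|\nabla\Psi(z)\|\le\|z\|$, and $\nabla\Psi(z)=\pi(z)+\omega(z)$
with $\|\pi(z)\|\le N$ and $\|\omega(z)\|^2\le\ip{\omega(z)}z$;
\item[(b)] if $\|z\|\le N$, then
$\big|\partial_i\Psi(z)+\frac{N^2}{N^2+1}\min\{|z_i|,1\}\big|\le3\|z\|/N$ for
every $i$.
\end{itemize}
\end{claim}

\begin{proof}
We have $\psi'(t)=-\min\{|t|,1\}+\varsigma(t)$, where
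$\varsigma(t)=\mathrm{sign}(t)\max\{|t|-N,0\}$. This derivative is
$1$-Lipschitz and vanishes at $0$. Let $Z=\chi^\top z$, so that
$\EE Z^2=\|z\|^2/N^2$ and $\nabla\Psi(z)=N^2\EE(\chi\psi'(Z))$. Bessel's
inequality gives $\|N^2\EE(\chi f)\|^2\le N^2\EE f^2$ for every random variable
$f$. Taking $f=\psi'(Z)$ and $f=-\min\{|Z|,1\}$ bounds $\nabla\Psi$ and $\pi$.
For $\omega(z)=N^2\EE(\chi\varsigma(Z))$ we get
\[
\|\omega(z)\|^2\le N^2\EE\varsigma(Z)^2\le N^2\EE(Z\varsigma(Z))=\ip{\omega(z)}z.
\]

For (b), let $Z_i=Z-\chi_iz_i$. Averaging over $\chi_i$ gives
\[
\partial_i\Psi(z)=\tfrac{N^2}{N^2+1}\,\EE\big(\psi'(z_i+Z_i)-\psi'(-z_i/N^2+Z_i)\big).
\]
Now use the Lipschitz property, $\EE|Z_i|\le\|z\|/N$ and $\varsigma(z_i)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

In this proof $C$ may depend on $\Gamma$, and $\eta$ is taken sufficiently
small.

\emph{Step 1: a bound on $(m,r)$.}
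By \eqref{eq:hyp}, $\ip{\nabla F(q)}q\le2N^2$. By \eqref{eq:bdd}, the term $G$
contributes at least $\|(m,r)\|^2-5N^2\|(m,r)\|$ to this inner product. By
Claim~\ref{cl:Psi}(a), the two $\Psi$ terms contribute at least
$-C\eta R^2\ge-N^4$. Hence $\|(m,r)\|\le6N^2$.

Form $q^\circ$ from $q$ by replacing every $w_{i,l}$ with $m_i/\sqrt N$. This
leaves $m$ and $r$ unchanged and turns $a$ into $m$. Also $Bq^\circ=0$ and
$\|q^\circ\|\le6\sqrt3N^2\le R/2$. Expanding $\ip e{q-q^\circ}$ and using
\eqref{eq:hyp}, we obtain
\begin{equation}\label{eq:test}
\eta\ip{\nabla\Psi(z)+\nabla\Psi(z')}{a-m}+N^2\|Bq\|+\tfrac R2\|e\|\le2\eta^3N^2.
\end{equation}

\emph{Step 2: $Bq$ and $e$ are small.}
The direction that adds $1/\sqrt N$ to every coordinate of $w_i$ lies in
$\ker B$ and has norm $\sqrt3$. It increases both $a_i$ and $m_i$ by one. Let
$\bar e_i$ be its inner product with $e$, and let $e_i^r$ be the
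$r_i$-coordinate of $e$. Then $\|\bar e\|\le\sqrt3\|e\|$, and with the
convention $\partial_{T+1}\Psi=0$,
\begin{equation}\label{eq:balance}
\begin{aligned}
\bar e_i&=\alpha_i+\eta\big(\partial_i\Psi(z)+\partial_i\Psi(z')+\partial_{i+1}\Psi(z')\big),\\
e_i^r&=\beta_i-201\eta\big(\partial_i\Psi(z)+2\partial_i\Psi(z')\big).
\end{aligned}
\end{equation}
Let $W=(\|\omega(z)\|^2+\|\omega(z')\|^2)^{1/2}$. By Claim~\ref{cl:Psi}(a),
$W\le\|z\|+\|z'\|\le CR$, and \eqref{eq:balance} gives
$\|\nabla G\|\le C(\|e\|+\eta N+\eta W)$. Since $\eta N\ge1$,
Claim~\ref{cl:G}(a) yields
\begin{equation}\label{eq:Y}
Y:=\|z-(a-m)\|+\|z'-(a-m)\|\le C(\|e\|+\eta N+\eta W).
\end{equation}
Using Claim~\ref{cl:Psi}(a) again,
\[
\ip{\omega(z)+\omega(z')}{a-m}\ge W^2-WY\ge\tfrac12W^2-C\eta NW-CW\|e\|\ge-C\eta^2N^2-CR\|e\|.
\]
By \eqref{eq:wire}, $\ip{\pi(z)+\pi(z')}{a-m}\ge-2\sqrt2N^2\|Bq\|$.
Substituting both bounds into \eqref{eq:test} gives
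\[
(1-C\eta)N^2\|Bq\|+(\tfrac12-C\eta)R\|e\|\le C\eta^3N^2.
\]
Therefore $\|Bq\|+\|e\|\le C\eta^3$.

\emph{Step 3: the last link is on.}
By \eqref{eq:wire}, \eqref{eq:Y} and Step~2,
\[
\|z\|+\|z'\|\le2\|a-m\|+Y\le C\eta N+C\eta(\|z\|+\|z'\|).
\]
So $\|z\|+\|z'\|\le C\eta N\le N$, and Claim~\ref{cl:Psi}(b) applies to $z$ and
$z'$ with error at most $C\eta$. Then \eqref{eq:balance} gives
$\|\nabla G\|_\infty\le C\eta\le10^{-3}$.

Suppose that $m_T\le\frac34$, and take $i$ from Claim~\ref{cl:G}(b). Since
$z_i'-z_i\ge\frac12$, we have $\min\{|z_i|,1\}+\min\{|z_i'|,1\}\ge\frac12$.
Hence $\partial_i\Psi(z)+\partial_i\Psi(z')\le-\frac14+C\eta$. Also
$\partial_{i+1}\Psi(z')\le C\eta$ and $\alpha_i\le0$. By \eqref{eq:balance},
$\bar e_i\le-\eta/4+C\eta^2$. For small $\eta$ this contradicts
$|\bar e_i|\le C\eta^3$. \qed

\subsection{Proof of Lemma~\ref{lem:qp}}

For $\|q\|\le\Gamma R$, each entry of $U^\top U$, $V^\top V$, $L^\top L$ and
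$\nabla F_n(q)$ is an average of $n$ independent variables bounded by
$\poly(N)$. The respective means are $I$, $I$, a matrix of norm at most
$C_1^2/2$, and $\nabla F(q)$. Both $\nabla F_n$ and $\nabla F$ are
$\poly(N)$-Lipschitz, so it suffices to compare them on a net of size
$\exp(\poly(N))$. Hoeffding's inequality and a union bound give
$\Pr(\mathcal E)\ge0.95$ for $n\ge\poly(N)$.

(a) The norm bounds follow from \eqref{eq:sizes} and the definition of
$\mathcal E$. To realize a prescribed constraint residual of norm at most $R$,
take $\hat q=0$. The required values satisfy $\|t\|\le2R$ and
$\|(P_0's,P_1's)\|\le R$, and they are attained in $X$ by \eqref{eq:cube}.

(b) Let $x$ be a $\delta$-KKT point with multiplier $y=(y_1,y_2,y_3)$. By (a)
and \eqref{eq:mult}, $(R-\delta)\|y\|\le CN^4$, so $\|y\|\le CN^2$. Deleting
$\Delta$ changes both residuals by at most $C\delta$. We may therefore treat
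$(x,y)$ as a $C\delta$-KKT pair for the Lagrangian
\[
\mathcal L=g(x)+\ip{y_1}{Lq+t^0-t}+\ip{y_2}{VBq-P_0's}+\ip{y_3}{P_1's},\qquad q=U^\top\hat q.
\]
In particular, the three constraint expressions in $\mathcal L$ have norm at
most $C\delta$, and
\begin{equation}\label{eq:VI}
\ip{\nabla_x\mathcal L}{x-x'}\le C\delta N^2\quad\text{for all }x'\in X.
\end{equation}
We have $\|q\|\le2\rho=\Gamma R$. Put $\lambda=V^\top y_2$ and
$e=\nabla F(q)+B^\top\lambda$. We verify \eqref{eq:hyp} by examining the three
blocks of variables.

\emph{The block $p$.}
Approximate stationarity means that $p$ is the projection onto its box of a
point within $C\delta$ of $(t_k)_{k\in\cK_1}$. Let $h$ be the partial gradient
of the objective in $t$, so $h_k=t_k$ on $\cK_0$ and $h_k=-p_k$ on $\cK_1$.
Then $\|h-\nabla\Phi(t)\|\le C\delta$. Since $\|t-Lq-t^0\|\le C\delta$ and
$\mathcal E$ holds,
\[
\|L^\top h-\nabla F(q)\|\le C\delta.
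\]

\emph{The block $u$.}
Given $q'\in R\BB$, let $\hat q'=U(U^\top U)^{-1}q'$ and $t'=Lq'+t^0$. Then
$\|(\hat q',t')\|\le(3+C_1)R$, so by \eqref{eq:cube} it equals $P_0u'$ for some
$u'$ in the cube. Apply \eqref{eq:VI} with only $u$ changed to $u'$:
\[
\ip h{t-t'}+\ip{y_1}{Lq+t^0-t}+\ip\lambda{B(q-q')}\le C\delta N^2.
\]
Here $t-t'$ is within $C\delta$ of $L(q-q')$, and
$\|h\|,\|y_1\|,\|q-q'\|\le CN^2$. Hence $\ip e{q-q'}\le C\delta N^2$.
Maximizing over $q'$ gives $\ip eq+R\|e\|\le C\delta N^2$.

\emph{The block $s^\pm$.}
Apply \eqref{eq:VI} with only $s^\pm$ changed to $0$:
\[
\frac{2N^2}{\gamma\sqrt{3n}}\|s\|_1\le\ip{y_2}{P_0's}-\ip{y_3}{P_1's}+C\delta N^2\le\ip\lambda{Bq}+C\delta N^2.
\]
The vector $s$ is within $C\delta$ of $\ker P_1'$. So \eqref{eq:kashin} gives
\[
\frac{\|s\|_1}{\sqrt{3n}}\ge\gamma\|s\|-C\delta\ge\gamma\|P_0's\|-C\delta\ge\frac\gamma2\|Bq\|-C\delta.
\]
Thus $\ip\lambda{Bq}\ge N^2(\|Bq\|-C\delta)$.

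Choose $\delta$ so that $C\delta\le\eta^3$ in both estimates.
Lemma~\ref{lem:chain} then gives $m_T>\frac34$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

\emph{Levels.}
Let $j_i=i(N+1)$. We give each seed a level:
\begin{itemize}
\item $\xi_i$ has level $j_i$;
\item $\chi_i$ and the sign attached to $r_i$ have level $j_{i-1}$;
\item the sign attached to $w_{i,l}$ has level $j_{i-1}+\min\{\max\{l-N,0\},N+1\}$;
\item the sign attached to a row of $B$ has the larger of the levels of the
row's two coordinates.
\end{itemize}
A \emph{feature} is a seed or a product $\xi_{i-1}\xi_i$, and such a product
has level $j_i$. Let $S$ collect all sampled seeds, and let $S_j$ collect those
of level at most $j$. If a feature $f$ has level greater than $j$, then given
$S_j$ its $n$ samples are independent, centered and bounded by one.

The list of the $\tau_k$ shows that $t^0$ is a function of $S_0$. It also shows
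that $M$ is a sum of $\poly(N)$ terms, each of which is a matrix
$\vec f_1\vec f_2^{\,\top}$ placed in one of the $K+1$ row blocks, with a
deterministic coefficient of size at most $\poly(N)$. The features $f_1,f_2$
have equal levels in $LU^\top$, and their levels differ by at most one in
$VBU^\top$. Let $M_j$ be the sum of the terms in which both levels are at most
$j$. Then $M_j$ is a function of $S_j$, and every feature in $M-M_j$ has level
at least $j$. Finally, the value $m_T$ of $U^\top\hat q$ involves only signs of
level $j_T=J+1$.

\emph{Queries.}
Condition on the internal randomness of the algorithm, if any. Call a product
with $M+\Delta$ a right query and a product with its transpose a left query. We
may assume that there are exactly $J$ queries $\phi_1,\dots,\phi_J$, and that
those on each side are orthonormal. Let $\Pi_j$ and $\Pi_j'$ project onto the
orthogonal complements of the left and the right queries, respectively, made
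before step $j$. The new part of the $j$-th answer is $\Pi_j(M+\Delta)\phi_j$
or $\Pi_j'(M+\Delta)^\top\phi_j$. The rest is determined by earlier answers.
Let $\mathcal T_j$ consist of $S_0$ and the first $j$ new parts, and define the
conditional mutual information
\[
I_j=I(S;\mathcal T_j\mid S_j),\qquad\text{so that } I_0=0.
\]

\emph{Small information implies small overlap.}
Let $f$ have level greater than $j$. For a fixed $\phi\in\RR^n$ with
$\|\phi\|\le1$, Hoeffding's lemma implies
$\EE(\exp(n\ip{\vec f}\phi^2/4)\mid S_j)\le\sqrt2$. If $\phi$ is instead a
function of $\mathcal T_j$, then the Donsker--Varadhan inequality, used as in
\citet{russo2016}, gives $\EE\ip{\vec f}\phi^2\le4(I_j+1)/n$. Summing over the
terms of $M-M_j$ and of $m_T$, we find $D_N=\poly(N)$ such that
\begin{equation}\label{eq:overlap}
\EE\|d_j\|^2\le\frac{D_N(I_{j-1}+1)}n,\qquad \EE m_T^2\le\frac{D_N(I_J+1)}n.
\end{equation}
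Here $d_j$ is $(M-M_j)\phi_j$ for a right query and $(M-M_j)^\top\phi_j$ for a
left query. These bounds hold whatever rule generates the answers.

\emph{Case (a).}
Run the algorithm with the new part of the $j$-th answer defined as
$\Pi_jM_j\phi_j$ or $\Pi_j'M_j^\top\phi_j$. By induction, $\mathcal T_j$ is a
function of $S_j$, so $I_j=0$. Define $\Delta=\sum_j\Delta_j$, where
\[
\Delta_j=\Pi_j(M_j-M)\phi_j\phi_j^\top\ \text{ (right query)},\qquad
\Delta_j=\phi_j\phi_j^\top(M_j-M)\Pi_j'\ \text{ (left query)}.
\]
If $j$ is a right query and $l\ne j$, then $\Pi_j\Delta_l\phi_j=0$. Indeed,
$\phi_l^\top\phi_j=0$ if $l$ is a right query, $\Pi_j\phi_l=0$ if it is an
earlier left query, and $\Pi_l'\phi_j=0$ if it is a later left query. Hence
$\Pi_j(M+\Delta)\phi_j=\Pi_jM_j\phi_j$. Left queries are symmetric. So the
simulated run is the true run on $M+\Delta$. By \eqref{eq:overlap},
$\EE\|\Delta\|\le J\sqrt{D_N/n}$ and $\EE m_T^2\le D_N/n$. Markov's inequality
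proves (a).

\emph{Case (b).}
Let $\Delta$ have independent $N(0,\sigma^2)$ entries, where
$\sigma=\delta/(40N^2\sqrt{(K+1)n})$. Since
$\EE\|\Delta\|\le2\sigma\sqrt{(K+1)n}$, we have $\|\Delta\|\le\delta/N^2$ with
probability at least $0.95$.

Given $S$ and $\mathcal T_{j-1}$, the matrix $\Pi_j\Delta\Pi_j'$ is distributed
as $\Pi_j\Delta'\Pi_j'$ for an independent copy $\Delta'$. This follows by
induction: in suitable orthonormal bases, each answer reveals one row or one
column of this matrix, and the remaining entries are independent of it.

So for a right query, the new part has the conditional law
$N(\Pi_jM\phi_j,\sigma^2\Pi_j)$. Its Kullback--Leibler divergence from
$N(\Pi_jM_j\phi_j,\sigma^2\Pi_j)$ is at most $\|d_j\|^2/(2\sigma^2)$, and the
latter law depends only on $(S_j,\mathcal T_{j-1})$. Left queries are
symmetric. By the chain rule,
\[
I_j\le I(S;\mathcal T_{j-1}\mid S_j)+\frac{\EE\|d_j\|^2}{2\sigma^2}
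\le I_{j-1}+\frac{D_N(I_{j-1}+1)}{2n\sigma^2}.
\]
The second step uses \eqref{eq:overlap} and the identity
$I_{j-1}=I(S_j;\mathcal T_{j-1}\mid S_{j-1})+I(S;\mathcal T_{j-1}\mid S_j)$.
Since $1/(n\sigma^2)=\poly(N)$ does not depend on $n$, we get
$I_J+1\le\poly(N)^J$. For $n\ge\exp(\poly(N))$, \eqref{eq:overlap} and Markov's
inequality give $\Pr(m_T>\frac34)\le0.05$. \qed

\subsection{Proof of Theorem~\ref{thm:box}}

Let $C_2\ge1$ bound the constants in Lemma~\ref{lem:qp}(a). In \eqref{eq:hard},
substitute $x=C_2N^2\tilde x$, divide the objective by $C_2^3N^4$, and divide
the constraints by $C_2^2N^2$. When $\mathcal E$ holds and
$\|\Delta\|\le\delta/N^2$, the scaled problem satisfies
Assumptions~\ref{as:norm} and~\ref{as:reg} with $v_0=100/C_2^2$. Both KKT
residuals are divided by $C_2^2N^2$. Take
\[
N=\Big\lfloor\sqrt{\delta/(C_2^2\eps)}\Big\rfloor.
\]
For a small absolute $\eps_0$ and all $\eps\le\eps_0$, we have $N\ge1/\eta$ and
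$J\ge N^5\ge c_0\eps^{-5/2}$ with an absolute $c_0>0$. Every $\eps$-KKT point
of the scaled problem corresponds to a $\delta$-KKT point of \eqref{eq:hard}.

The data $Q,c,X$ are fixed, and $b$ is determined by $t^0$. A product with $A$
or $A^\top$ can be formed from one product with $M+\Delta$ or its transpose.
Every output in the box has $\|\hat q\|\le\rho$. So Lemma~\ref{lem:hide}
applies. Choose $n$ as it and Lemma~\ref{lem:qp} require. The number of
variables is $O(Kn)$.

With probability at least $0.85$, the event $\mathcal E$ holds,
$\|\Delta\|\le\delta/N^2$, and the output has $m_T\le\frac34$. In that case the
instance satisfies both assumptions, and by Lemma~\ref{lem:qp}(b) the output is
not an $\eps$-KKT point. This proves (a). For (b), the instance is independent
of the algorithm's internal randomness, so averaging yields one admissible
instance on which the failure probability exceeds $\frac34$. \qed

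\subsection{Proof of Theorem~\ref{thm:ball}}

This proof is independent of the construction, and its constants depend only on
$v$. Note that $v\le1$ and $\|b\|\le1$. For $\mu\in[0,13/v]$ and a small
$\delta>0$, let
\[
\mathcal M_\mu=\begin{pmatrix}Q+\mu I&A^\top\\A&0\end{pmatrix},\qquad
f=\begin{pmatrix}-c\\b\end{pmatrix},\qquad
\begin{pmatrix}x\\y\end{pmatrix}=z_1+\mathrm iz_2=(\mathcal M_\mu+\mathrm i\delta I)^{-1}f,
\]
where $z_j=(x_j;y_j)$ is real. Then
\begin{equation}\label{eq:reim}
\mathcal M_\mu z_1-f=\delta z_2,\qquad \mathcal M_\mu z_2=-\delta z_1.
\end{equation}
Put $\vartheta(\mu)=\max\{\|x_1\|,\|x_2\|\}$. This function is
$2\delta^{-2}$-Lipschitz, because the inverse above has norm at most
$1/\delta$.

We first show that $\vartheta(13/v)<1$. There is a real $\bar x$ with
$A\bar x=b$ and $\|\bar x\|\le1-v/2$. If $b=0$, take $\bar x=0$; otherwise
rescale a point of $\BB$ that $A$ maps to $(1+v/\|b\|)b$. Take the Hermitian
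inner product of $(Q+\mu I+\mathrm i\delta I)x+A^\top y+c=0$ with $x-\bar x$.
Since $Ax-b=-\mathrm i\delta y$, the term with $y$ has zero real part. If
$\|x\|\ge1$, the other terms give $\frac12\mu v\|x\|^2\le6\|x\|^2$, that is,
$\mu\le12/v$.

Whenever $\vartheta(\mu)\le2$, the same equation and $\|A^\top y\|\ge v\|y\|$
give $\|z_1\|+\|z_2\|\le C$. By \eqref{eq:reim},
$\|\mathcal M_\mu(z_1+\alpha z_2)-f\|\le C\delta$ for all $\alpha\in[-1,1]$. If
$\vartheta(0)\le1$, then $x_1$ at $\mu=0$ is a $C\delta$-KKT point. Otherwise
$\vartheta(\mu)=1$ for some $\mu$. Since
$\|x_1\|\le1\le\max_\pm\|x_1\pm x_2\|$, some $\alpha\in[-1,1]$ makes
$\tilde x=x_1+\alpha x_2$ a unit vector. Then
$\mu\tilde x\in\cN_\BB(\tilde x)$, so $\tilde x$ is a $C\delta$-KKT point. This
last step is analogous to the hard-case step of \citet{more1983}.

It remains to count products. Conjugate gradients on
$\mathcal M_\mu^2+\delta^2I$ computes $(z_1,z_2)$ to error $\delta$ with
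$O(\delta^{-1}\log(1/\delta))$ products. If the computed $\vartheta(0)$ is at
most one, return the computed $x_1$. Otherwise, bisection finds in
$O(\log(1/\delta))$ solves a $\mu$ whose computed $\vartheta(\mu)$ is within
$2\delta$ of one. Divide the computed $z_1,z_2$ by this value and form
$\tilde x$ as above. These errors change the residual by at most $C\delta$.
Taking $\delta=\eps/C$ completes the proof. \qed

\end{document}
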